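\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}

\title{A direct proof of convergence in $p$-variation for averages of counting processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Overgaard's theorem that an average of $n$ independent copies of a counting process lies within expected distance $O(n^{(1-p)/p})$ of its mean in the $p$-variation norm, $1 \leq p < 2$, when the total count has a finite moment of some order above $p$. The proof consists of symmetrization, Khintchine's inequality and one elementary pathwise estimate. Qian's bound for the empirical distribution function, on which the original proof rests, is not used and comes out as a special case. The argument also covers processes that are not identically distributed, as is illustrated with censored recurrent events.
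\end{abstract}

\section{Introduction}

The $p$-variation norms with $p<2$ are useful in event history analysis because many estimators are smooth functionals, in these norms, of averages of counting processes. To exploit the smoothness, one needs to know how fast the averages converge. Qian \cite{qian} found the rate $n^{(1-p)/p}$ for empirical distribution functions, and Overgaard, in Theorem~3 of \cite{overgaard}, extended it to counting processes whose total count has a finite moment of order $p+\varepsilon$. His proof has three stages. It takes Qian's theorem as its starting point, passes to processes with at most one jump by conditioning and a binomial moment estimate, and then treats a general process as an infinite sum of these. The main difficulty, the supremum over partitions, is left to Qian's theorem.

In this paper, all three stages are replaced by one short argument. After symmetrization, the process moves at only finitely many times. We give each interval between two such times a weight, in such a way that the weights along any partition have a sum of order $n$. The amount by which the $p$th power of an increment exceeds its weight is so small on average that it can be summed over \emph{all} intervals. This removes the supremum without chaining, stopping times or maximal inequalities. No earlier bound on a $p$-variation is used, neither Qian's nor the related bounds of Bretagnolle \cite{bretagnolle} and of Pisier and Xu \cite{pisierxu} for partial sums and martingales.

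Several ingredients are borrowed. Symmetrization is standard, see Section~2.3 of \cite{vdvw}, and so is the comparison of increments with a superadditive function of intervals, see \cite{frizvictoir}. Separating out the intervals with unusually large increments is the strategy of Taylor \cite{taylor} for Brownian motion and of Lewko and Lewko \cite{lewko} for the $2$-variation of partial sums. The latter handle those intervals by dyadic coverings and maximal inequalities. A sum of high powers of increments over all pairs of times is also reminiscent of the lemma of Garsia, Rodemich and Rumsey \cite{grr}. The contribution here is a choice of weights for which a plain sum over all intervals proves Overgaard's theorem.

\section{Main results} \label{sec:main}

The setting is that of \cite{overgaard}. A counting process $N$ has right-continuous, non-decreasing, integer-valued paths on $[0,\infty)$ with $N(0)=0$. Jumps may be larger than 1. The total count is $N(\infty)=\lim_{s\to\infty}N(s)$, and the mean function is $F(s)=\E(N(s))$. We write $F_n=n^{-1}\sum_{i=1}^n N_i$, where $N_1,N_2,\dots$ are independent copies of $N$.

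For $p\geq 1$ and a real function $f$ on $[0,\infty)$, put
\[
 v_p(f)=\sup_{s_0<\dots<s_L}\sum_{l=1}^L|f(s_l)-f(s_{l-1})|^p,
 \qquad
 \|f\|_{[p]}=v_p(f)^{1/p}+\sup_s|f(s)|.
\]
The definitions give $v_p(f-g)\leq 2^{p-1}(v_p(f)+v_p(g))$, and they give $\|f\|_{[p]}\leq 2v_p(f)^{1/p}$ when $f(0)=0$. For right-continuous functions, rational times suffice in the suprema, so the $p$-variations and norms below are random variables.

Let $\sigma_1,\dots,\sigma_n$ be independent signs, each equal to $\pm1$ with probability $1/2$, and independent of all the processes. We need the following classical form of Khintchine's inequality, whose usual proof is included for completeness.

\begin{prop} \label{prop:khintchine}
Let $r$ be a positive even integer and $B_r=1\cdot3\cdots(r-1)$. For $q\in[1,2]$ and real numbers $a_1,\dots,a_n$,
\[
 \E\Big(\Big(\sum_i\sigma_ia_i\Big)^r\Big)\leq B_r\Big(\sum_i|a_i|^q\Big)^{r/q}.
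\]
\end{prop}

\begin{proof}
When the power is expanded, only monomials with all exponents even contribute. Their expectations do not decrease if the signs are replaced by independent standard normal variables. This gives the bound $B_r(\sum_i a_i^2)^{r/2}$, and $(\sum_i a_i^2)^{1/2}\leq(\sum_i|a_i|^q)^{1/q}$.
\end{proof}

The second assertion of the next theorem is Theorem~3 of \cite{overgaard}. The first is a stronger bound on the $p$th moment.

\begin{theorem} \label{theorem:main}
Let $1\leq p<q\leq2$. There is a constant $K_{p,q}$ such that, for every counting process $N$ with $\E(N(\infty)^q)<\infty$ and every $n\in\N$,
\begin{equation} \label{eq:main}
 \E(v_p(F_n-F))\leq K_{p,q}\E(N(\infty)^q)\,n^{1-p}.
\end{equation}
Consequently, if $p\in[1,2)$ and $\E(N(\infty)^{p+\varepsilon})<\infty$ for some $\varepsilon>0$, then
\begin{equation} \label{eq:norm}
 \E(\|F_n-F\|_{[p]})\leq Cn^{\frac{1-p}{p}}
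\end{equation}
for every $n\in\N$, where $C=2(K_{p,q}\E(N(\infty)^q))^{1/p}$ with $q=\min(p+\varepsilon,2)$.
\end{theorem}

\begin{proof}
Put $S=\sum_{i=1}^n\sigma_iN_i$ and $W=\sum_{i=1}^nN_i(\infty)^q$, and let $N_1',\dots,N_n'$ be an independent copy of the sample. Jensen's inequality given $N_1,\dots,N_n$, applied to each partition, and the symmetry of the independent differences $N_i-N_i'$ yield
\begin{equation} \label{eq:symm}
\begin{aligned}
 n^p\E(v_p(F_n-F))&\leq\E\Big(v_p\Big(\sum_i(N_i-N_i')\Big)\Big)\\
 &=\E\Big(v_p\Big(\sum_i\sigma_i(N_i-N_i')\Big)\Big)\leq2^p\E(v_p(S)).
\end{aligned}
\end{equation}

Now fix the paths $N_1,\dots,N_n$, and write $\E_\sigma$ for expectation over the signs. Let $t_0=0$, and let $t_1<\dots<t_m$ be the times at which at least one path jumps, so that $m\leq W$. For $0\leq j<k\leq m$, define
\[
 S_{jk}=S(t_k)-S(t_j),\qquad w_{jk}=\sum_{i=1}^n\big(N_i(t_k)-N_i(t_j)\big)^q.
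\]
The weights $w_{jk}$ have two properties. First, $w_{jk}\geq k-j$, because $(t_j,t_k]$ contains $k-j$ jump times and $a^q\geq a$ for integers $a\geq0$. Second, the weights of disjoint intervals $(t_j,t_k]$ add up to at most $W$, because $a^q+b^q\leq(a+b)^q$ for $a,b\geq0$.

Let $r$ be the smallest even integer with $r(1/p-1/q)\geq3$. Since $r>p$, we have $x\leq1+x^{r/p}$ for $x\geq0$. With $x=|S_{jk}|^p/w_{jk}$, this reads
\[
 |S_{jk}|^p\leq w_{jk}+S_{jk}^r\,w_{jk}^{1-r/p}.
\]
As $S$ changes only at $t_1,\dots,t_m$, it is enough in $v_p(S)$ to consider partitions with points among $t_0,\dots,t_m$. Along any such partition, the first terms on the right add up to at most $W$, and the second terms add up to at most their sum over all pairs $j<k$. Hence
\begin{equation} \label{eq:pathwise}
 v_p(S)\leq W+\sum_{0\leq j<k\leq m}S_{jk}^r\,w_{jk}^{1-r/p}.
\end{equation}
By Proposition~\ref{prop:khintchine}, the choice of $r$ and the bound $w_{jk}\geq k-j\geq1$,
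\[
 \E_\sigma(S_{jk}^r)\,w_{jk}^{1-r/p}\leq B_r\,w_{jk}^{1-r/p+r/q}\leq\frac{B_r}{(k-j)^2}.
\]
For each of the $m$ values of $j$, the sum of $(k-j)^{-2}$ over $k>j$ is less than 2. Therefore
\begin{equation} \label{eq:signs}
 \E_\sigma(v_p(S))\leq W+2B_rm\leq(1+2B_r)W.
\end{equation}
Since $\E(W)=n\E(N(\infty)^q)$, inequalities \eqref{eq:symm} and \eqref{eq:signs} give \eqref{eq:main} with $K_{p,q}=2^p(1+2B_r)$. Finally, \eqref{eq:norm} follows from $\|F_n-F\|_{[p]}\leq2v_p(F_n-F)^{1/p}$ and Jensen's inequality.
\end{proof}

The two results that lead up to \eqref{eq:norm} in \cite{overgaard} are now special cases. If $N(\infty)\leq1$, then $\E(N(\infty)^2)=F(\infty)$, and \eqref{eq:norm} with $q=2$ becomes
\begin{equation} \label{eq:simple}
 \E(\|F_n-F\|_{[p]})\leq2K_{p,2}^{1/p}F(\infty)^{1/p}n^{\frac{1-p}{p}},
\end{equation}
which is Theorem~2 of \cite{overgaard}. If $N(s)=\mathbf{1}(X\leq s)$ for a positive random variable $X$, then \eqref{eq:main} becomes $\E(v_p(F_n-F))\leq K_{p,2}n^{1-p}$, which is Qian's bound as stated in Proposition~1 of \cite{overgaard}.

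The almost sure bound, Theorem~4 of \cite{overgaard}, follows as it does there, from concentration around the mean. We use the bounded differences inequality, Lemma~1.2 of \cite{mcdiarmid}: if a measurable function $Y$ of $n$ independent random elements changes by at most $c$ when any one of them is replaced, then $\P(Y-\E(Y)\geq y)\leq\exp(-2y^2/(nc^2))$ for $y>0$.

\begin{theorem} \label{theorem:as}
Let $p\in[1,2)$, and suppose that $N(\infty)\leq B$ almost surely for a constant $B>0$. With $\lambda=2(K_{p,2}B^2)^{1/p}$,
\[
 \limsup_{n\to\infty}n^{\frac{p-1}{p}}\|F_n-F\|_{[p]}\leq\lambda\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Let $Y_n=n\|F_n-F\|_{[p]}$. Theorem~\ref{theorem:main} gives $\E(Y_n)\leq\lambda n^{1/p}$. Each path has norm at most $2B$, so replacing one path changes $Y_n$ by at most $4B$. For $\delta>0$, it follows that
\[
 \P\big(Y_n\geq(\lambda+\delta)n^{1/p}\big)\leq\exp\big(-\delta^2n^{2/p-1}/(8B^2)\big).
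\]
These probabilities are summable because $p<2$. Apply the Borel--Cantelli lemma and let $\delta$ decrease to 0 along a sequence.
\end{proof}

\section{Application to recurrent events}

The applications in Section~3 of \cite{overgaard} draw on the convergence results only through \eqref{eq:norm}, so they can be based on the proof above. That proof also gives a little more, since it uses a common distribution only to evaluate $\E(W)$. For any independent counting processes $N_1,\dots,N_n$ whose total counts have finite $q$th moments, it shows that
\begin{equation} \label{eq:noniid}
 \E\Big(v_p\Big(\sum_{i=1}^n(N_i-\E(N_i))\Big)\Big)\leq K_{p,q}\sum_{i=1}^n\E(N_i(\infty)^q).
\end{equation}
This is convenient when follow-up times are fixed by design.

\begin{example}
Let $N$ count recurrent events and have mean function $\mu$. Fix $t>0$ and $1\leq p<q\leq2$ with $\E(N(t)^q)<\infty$. Independent copies $N_1,\dots,N_n$ are followed until non-random times $c_1,\dots,c_n$. Let $H_n(s)$ be the proportion of subjects with $c_i\geq s$, and assume $H_n(t)>0$. With $\hat\nu_n(s)=n^{-1}\sum_iN_i(s\wedge c_i\wedge t)$, the estimator of Lawless and Nadeau \cite{lawless} is
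\[
 \hat\mu_n(s)=\int_{(0,s]}\frac{1}{H_n(u)}\,\hat\nu_n(\mathrm{d}u),\qquad s\in[0,t].
\]
The same integral with respect to $\E(\hat\nu_n)$ equals $\mu(s)$. On $(0,t]$, the integrand is a left-continuous, non-decreasing step function. It is thus a finite sum $\sum_lb_l\mathbf{1}_{(u_l,t]}$ with $u_l\in[0,t)$, $b_l\geq0$ and $\sum_lb_l=1/H_n(t)$. Writing $f=\hat\nu_n-\E(\hat\nu_n)$, we get
\[
 \hat\mu_n(s)-\mu(s)=\sum_lb_l\big(f(s\vee u_l)-f(u_l)\big).
\]
The $l$th term has norm at most $2b_lv_p(f)^{1/p}$. With the norm taken on $[0,t]$, inequality \eqref{eq:noniid} for the stopped processes therefore gives
\[
 \E(\|\hat\mu_n-\mu\|_{[p]})\leq\frac{2(K_{p,q}\E(N(t)^q))^{1/p}}{H_n(t)}\,n^{\frac{1-p}{p}}.
\]
The design enters only through the proportion still followed at time $t$.
\end{example}

\section{Concluding remarks}

Each hypothesis has a visible role in the proof of Theorem~\ref{theorem:main}. Monotone paths make the weights superadditive. Integer values make the weight of an interval at least its number of jump times. The gap between $p$ and $q$ allows a power $r$ for which the terms in \eqref{eq:pathwise} are summable in expectation. Ties between subjects and discontinuities of $F$ need no separate treatment.

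The constant $K_{p,q}$ is explicit, but it has not been optimized, and it grows rapidly as $q$ approaches $p$. The argument does not address the endpoint $q=p$, which is also outside the theorem of \cite{overgaard}. The proof in \cite{overgaard} does work under the condition $\sum_k\P(N(\infty)\geq k)^{1/p}<\infty$, which is slightly weaker than the one stated there. This variant is recovered by Overgaard's own last step, summing \eqref{eq:simple} over the processes $s\mapsto\mathbf{1}(N(s)\geq k)$.

\end{document}
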